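# Worst case guarantees for Relax and Fix heuristics in uncapacitated lot-sizing: the order of fixing and the weight of the relaxed periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Relax and Fix heuristics for uncapacitated multi-item, multi-level lot-sizing with time-invariant setup costs and nonnegative echelon holding costs. For the aggregate formulation with a large big $M$ and non-overlapping windows, the worst case ratio is exactly a combinatorial parameter of the order in which the periods are fixed. With $T$ periods and windows of $\ell$ periods, it is $\lceil T/\ell\rceil$ for the usual forward order and $\log T/\log(1+\sqrt\ell)+O(1)$ for an optimal order. The forward order still has ratio $\Omega(T/\ell)$ under the multi-commodity formulation, which implies all single-item $(l,S)$ inequalities. We then multiply the cost of the relaxed periods in that formulation by a weight $\lambda$. For problems with $D\ge2$ levels of nested setups there is a sharp threshold: without overlap, the forward heuristic has ratio $\Omega(T/\ell)$ if $1\le\lambda<D$, and a ratio bounded independently of $T$ if $\lambda>D$. The weight $D+1$ guarantees the ratio $D+1$ for every window length and overlap.

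**Keywords:** Production; multi-level lot-sizing; joint replenishment; relax and fix heuristics; worst case analysis

## 1 Introduction

Relax and Fix is a standard way to obtain a production plan from a mixed integer model that is too large to solve. The setup variables of a few periods are kept integer, those of the periods not yet considered are relaxed, and the resulting decisions are fixed before the window moves on. The user chooses the formulation and the length, overlap and order of the windows. The order is usually chronological, and the other choices are made by experiment.

Absi and van den Heuvel (2019) began the worst case analysis of the method. They showed that the forward heuristic on the aggregate formulation has an unbounded ratio for every fixed window length, even for one item with constant costs and demands. They asked what happens when $(l,S)$ inequalities are added, and how the windows should be chosen. Behind both questions lies a more basic one. Can Relax and Fix be set up so that short windows provably give a good plan for NP-hard lot-sizing problems?

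We show that it can, in two ways. Our model has any number of items, an arbitrary bill of materials, and individual or joint setups. It has no capacities, setup costs are time-invariant, and echelon holding costs are nonnegative but may vary over time.

1. **The order determines the ratio.** Every schedule of windows has a *depth* $\rho$. For the aggregate formulation with a large big $M$, the worst case ratio is at most $\rho$, and exactly $\rho$ if windows do not overlap (Theorem 2). We find the best non-overlapping schedule for every horizon and window length (Corollary 3). For example, 364 periods in 91 windows of four periods give ratio 91 in forward order and ratio 5 in the best order. For single-level problems, the ratio is at most $2\rho$ even with a tight big $M$ (Proposition 5).

2. **A strong formulation does not repair a bad order.** With the multi-commodity formulation, the ratio is at least $\rho/24$ for every non-overlapping schedule. It is at least $T/(12\ell)$ for every forward schedule, whatever the overlap (Theorem 7).

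3. **A weight on the relaxed periods does repair the forward order.** In the multi-commodity formulation of a problem with $D$ levels of nested setups, counting the relaxed periods $D+1$ times gives ratio at most $D+1$, even with windows of one period. Without overlap, every weight above $D$ gives a bounded ratio (Theorem 9). Every weight in $[1,D)$ gives ratio $\Omega(T/\ell)$ (Theorem 10).

The lower bounds use time-varying holding costs. The guarantees need no bounds on demands or cost parameters.

Section 2 describes the heuristics and earlier work. Section 3 treats the aggregate formulation and Section 4 the multi-commodity formulation. Section 5 discusses the limits of the results.

## 2 Relax and Fix heuristics for lot-sizing problems

### 2.1 A framework with arbitrary schedules

We write $[a,b]=\{a,\dots,b\}$. The set of periods between $s$ and $t$, inclusive and in either order, is $\langle s,t\rangle$.

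A *schedule* consists of nonempty windows $W_k\subseteq[1,T]$ and sets $F_k\subseteq W_k$, for $k=1,\dots,n$. The sets $F_k$ partition $[1,T]$. A window contains no period fixed earlier, and $W_k\setminus F_k\subseteq W_{k+1}$. Iteration $k$ solves to optimality the problem $(P_k)$ in which the setup variables

- of $F_1\cup\dots\cup F_{k-1}$ are fixed,
- of $W_k$ are binary, and
- of all other periods are relaxed.

It then fixes the setups of $F_k$. Production and inventory variables are never fixed.

Let $\kappa(t)$ be the first iteration with $t\in W_k$. In iteration $k$ we call $t$ *integer* if $\kappa(t)\le k$ and *relaxed* otherwise. The schedule has *window length* $\ell$ if all $|W_k|\le\ell$, and it has *no overlap* if all $W_k=F_k$. It is *forward* if each $W_k$ consists of the earliest unfixed periods and $F_k$ is an initial segment of $W_k$.

Period $t$ is *visible* from period $s$ if
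$$\kappa(t')<\kappa(t)\qquad\text{for all } t'\in\langle s,t\rangle\setminus\{t\}.$$
In particular, $s$ is visible from itself. Let $\rho(s)$ be the number of periods visible from $s$. The *depth* of the schedule is $\rho=\max_s\rho(s)$. A forward schedule without overlap has depth $n$, because period 1 sees the first period of every window.

We denote the cost of the heuristic by $C^{RF}$ and the optimal cost by $C^*$. The *worst case ratio* of a schedule is the supremum of $C^{RF}/C^*$ over all instances with its horizon. All our bounds hold however ties in the subproblems are broken.

### 2.2 Literature review

The closest work is Absi and van den Heuvel (2019), who also survey the applications. Stadtler (2003) uses overlapping windows, and Belvaux and Wolsey (2000) and Akartunalı and Miller (2009) combine Relax and Fix with $(l,S)$ inequalities. Araujo et al. (2021) compare orders of fixing computationally. Federgruen and Tzur (1999) and Federgruen et al. (2007) prove error bounds for related time-partitioning heuristics. Those bounds require conditions on the parameters and become small as the intervals grow.

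Joint replenishment and general multi-level lot-sizing are NP-hard (Arkin et al., 1989). Specially designed algorithms achieve the ratio 1.791 for joint replenishment (Bienkowski et al., 2014) and $k$ for $k$-echelon distribution systems with monotone holding costs (Stauffer, 2018). We do not improve these ratios. Our subject is the guarantee of the general purpose heuristic.

Several ideas below have precedents. The optimal schedule is a form of nested dissection (George, 1973). With a large big $M$ the heuristic resembles reverse greedy facility closing (Chrobak et al., 2006). Hierarchical divisions of time appear in the rounding algorithms of Nagarajan and Shi (2016) and Bosman and Olver (2020). Inflating an estimate of the remaining cost is familiar from heuristic search (Pohl, 1970) and predictive control (Limon et al., 2006). One rounding step uses the filtering idea of Lin and Vitter (1992). Items with different natural cycle lengths, which we use in Section 4.4, also give integrality gaps in Bienkowski et al. (2015).

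## 3 Analyzing Relax and Fix heuristics for the aggregate formulation

### 3.1 Preliminaries

Item $i$ has demand $d_{it}\ge0$ and holding cost $h_{it}\ge0$. One unit of item $j$ consumes $a_{ij}\ge0$ units of item $i$, and this bill of materials is acyclic. The problem is *single-level* if all $a_{ij}=0$. We assume that the echelon holding costs $e_{jt}=h_{jt}-\sum_i a_{ij}h_{it}$ are nonnegative.

Setups belong to *families* $g$, which are sets of items. A setup of $g$ costs $f_g>0$, and we put $\bar f=\sum_g f_g$. An item is *available* in a period if all families containing it are set up. The aggregate formulation is

$$\min\ \sum_g\sum_{t=1}^T f_gy_{gt}+\sum_i\sum_{t=0}^T h_{it}I_{it}$$

subject to

$$I_{it}=I_{i,t-1}+x_{it}-d_{it}-\sum_j a_{ij}x_{jt},\qquad \sum_{i\in g}x_{it}\le M_{gt}\,y_{gt},\qquad y_{gt}\in\{0,1\},\qquad x_{it},I_{it}\ge0 .$$

The initial stock $I_{i0}$ is a variable with unit cost $h_{i0}$. We regard it as production in a period 0 in which every item is available. Our upper bounds also hold if $I_{i0}=0$ is imposed, since their proofs use period 0 only where the solutions they start from do. The lower bound instances use initial stock.

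**Timings.** Expand each positive demand $d_{iu}$ into a tree. The root has item $i$ and quantity $d_{iu}$. A node $v$ with item $i(v)$ and quantity $q_v$ has a child for each component $j$ of $i(v)$, with quantity $a_{j,i(v)}q_v$. Every node of the tree has *due period* $u(v)=u$.

A *timing* assigns to each node a production period $\sigma_v\in[0,u(v)]$, no later than that of its parent. Its holding cost is $\sum_vc_v(\sigma_v)$, where
$$c_v(s)=q_v\sum_{t=s}^{u(v)-1}e_{i(v),t}$$
is nonincreasing in $s$.

For given availabilities, some timing minimizes the holding cost. This standard fact follows by tracing each unit of demand back through its components (see Veinott, 1969). By monotonicity the *latest timing* is optimal. It places each node in the last available period not after that of its parent or, for a root, not after its due period.

Let $Q_{gt}$ be the total quantity of the nodes that have an item in $g$ and are due in period $t$ or later. We always assume $M_{gt}\ge Q_{gt}$, and call $M$ *tight* if equality holds. If $M_{gt}\ge\mu Q_{g1}$ for all $g$ and $t$, with $\mu\ge1$, then any timing pays at most $\bar f/\mu$ for relaxed setups. By *$M$ large* we mean that $\mu$ is sufficiently large for the instance at hand.

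**Interval items.** An *interval item* with interval $J$ and penalty $p$ takes no part in the bill of materials. It has a unit demand in the last period of $J$. Its holding cost is $p$ in the period just before $J$ and zero otherwise. It therefore costs nothing if it is produced in $J$, and $p$ if it is not.

### 3.2 The general case with $M$ large

**Upper bound.** Fix an optimal plan with setups $y^*$, latest timing $\sigma^*$, setup cost $S^*$ and holding cost $H^*$.

Let $y$ specify the setups of the periods that are integer in iteration $k$. Define $\Phi_k(y)$ as their cost plus the minimum holding cost when all items are also available in all relaxed periods. Thus $\Phi_0=0$. The best objective value of $(P_k)$ for this $y$ lies between $\Phi_k(y)$ and $\Phi_k(y)+\bar f/\mu$.

Let $y^k$ be the integer setups chosen in iteration $k$. We compare $y^k$ with a choice $\bar y^k$ that agrees with $y^{k-1}$ where $\kappa(t)<k$. Where $\kappa(t)=k$, we set $\bar y^k_{gt}=1$ if and only if $t$ is visible from some $s$ with $y^*_{gs}=1$. Let $S_k$ be the cost of these new setups. Each pair $(s,t)$ contributes only in iteration $\kappa(t)$, so
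$$\sum_kS_k\le\rho S^*. \tag{1}$$

Let $r_k(u)$ be the last period $t\le u$ that is relaxed in iteration $k$, or 0 if there is none. Define
$$H_k=\sum_v q_v\sum_{t\in[\sigma^*_v,\,u(v)-1]\,\cap\,[r_k(u(v)),\,r_{k-1}(u(v))-1]}e_{i(v),t}.$$
For fixed $u$, the intervals $[r_k(u),r_{k-1}(u)-1]$ are disjoint. Hence $\sum_kH_k\le H^*$.

**Property 1** *For every $k$, we have $\Phi_k(\bar y^k)\le\Phi_{k-1}(y^{k-1})+S_k+H_k$.*

**Proof** Let $\sigma$ be the latest timing attaining $\Phi_{k-1}(y^{k-1})$. Consider a tree due in period $u$, and put $r=r_{k-1}(u)$ and $r'=r_k(u)$. All items were available in period $r$, so every node of the tree has $\sigma_v\ge r$. If $r'=r$, the timing of this tree remains feasible.

Otherwise $\kappa(r)=k$, and only the nodes with $\sigma_v=r$ need a new period. We move each such node to $\psi(\sigma_v^*)$, where
$$\psi(s)=\begin{cases} r' & \text{if } s\le r',\\ \text{the first } t\ge s \text{ with }\kappa(t)=k & \text{if } r'<s\le r,\\ r & \text{if } r<s\le u.\end{cases}$$
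The map $\psi$ is nondecreasing and takes values in $[r',r]$. The nodes that are not moved lie after $r$. So no node is later than its parent.

We next check availability. Every item is available in $r'$. All periods in $[r'+1,u]$ have $\kappa\le k$, and those after $r$ have $\kappa<k$. In the second and third cases, $\psi(s)$ is therefore visible from $s$ and has $\kappa=k$. All families of $i(v)$ are set up in $s=\sigma_v^*$ under $y^*$, so they are set up in $\psi(s)$ under $\bar y^k$.

In the third case the node stays in $r$. In the other two, $\psi(s)\ge\max\{s,r'\}$, so the increase in its holding cost is at most its term in $H_k$. □

Since $\bar y^k$ respects the fixed variables, $\Phi_k(y^k)\le\Phi_k(\bar y^k)+\bar f/\mu$. Summing over $k$ gives
$$C^{RF}=\Phi_n(y^n)\le H^*+\rho S^*+n\bar f/\mu. \tag{2}$$
For a given instance, $C^{RF}$ can take only finitely many values, one for each setup pattern. The last term can therefore be dropped when $M$ is large.

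**Lower bound.** Suppose there is no overlap, and choose $s$ with $\rho(s)=\rho$. Take a single family with setup cost 1. For each $t$ visible from $s$, it contains an interval item with interval $\langle s,t\rangle$ and penalty $p<1$. One setup in period $s$ serves all items, so $C^*\le1$.

Consider iteration $k$, and assume that no setup has been made so far.

- If $\kappa(t)>k$, the interval $\langle s,t\rangle$ contains a relaxed period.
- If $\kappa(t)<k$, the interval is entirely fixed.
- If $\kappa(t)=k$, its only unfixed period is $t$.

Each setup in $W_k$ thus saves at most one penalty, and all of them together save at most $1/\mu$ in relaxed setup costs. If $p+1/\mu<1$, none is made. Hence $C^{RF}=p\rho$, and $p$ can be arbitrarily close to 1.

The items on one side of $s$ can be merged into a single item. For the side $t\ge s$, use unit demands in the visible periods and $h_{s-1}=p$. For the side $t\le s$, use one unit demand in $s$ and $h_{t-1}=p$ for each visible $t$. One of the sides has at least $(\rho+1)/2$ visible periods. We have proved the following.

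**Theorem 2** *For the aggregate formulation with $M$ large, every schedule satisfies $C^{RF}\le H^*+\rho S^*\le\rho\, C^*$. For a schedule without overlap, the worst case ratio is exactly $\rho$. For single-item problems it is then at least $(\rho+1)/2$, and exactly $n$ if the schedule is forward.*

The value of $M$ matters only in the relaxed periods. A tight value may still be used inside the window.

### 3.3 Worst case results for particular settings

#### 3.3.1 The best schedule

Define $A(-1)=A(0)=1$ and $A(r)=2A(r-1)+(\ell-1)A(r-2)$ for $r\ge1$. Solving the recurrence gives
$$A(r)=\tfrac12\Big((1+\sqrt\ell)^{r+1}+(1-\sqrt\ell)^{r+1}\Big).$$
We show by induction that depth at most $r$ is possible with window length $\ell$ and no overlap if and only if $T+1\le A(r)$. For $r\le0$, only the empty horizon qualifies.

Let the last window have $j\le\ell$ periods. Each of them sees only itself. They split the horizon into two outer gaps and $j-1$ inner gaps, some possibly empty. A period in an outer gap sees exactly one period outside its gap, and a period in an inner gap sees exactly two. The gaps must therefore have depth at most $r-1$ and $r-2$, respectively. This gives
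$$T+1\le2A(r-1)+(j-1)A(r-2)\le A(r).$$

Conversely, take $j=\ell$ and gaps of the largest permitted sizes. Schedule the gaps recursively, one after another, and then the $\ell$ separating periods. This attains $T+1=A(r)$, with exactly $\ell$ periods in each window. Restricting the schedule to a shorter horizon does not increase its depth.

The recurrence also gives $(1+\sqrt\ell)^{r-1}\le A(r)\le(1+\sqrt\ell)^{r+1}$. Theorem 2 now yields the optimal ratio.

**Corollary 3** *For the aggregate formulation with $M$ large, the best worst case ratio among schedules with window length $\ell$ and no overlap is*
$$\rho^*=\min\{r:A(r)\ge T+1\}=\frac{\log T}{\log(1+\sqrt\ell)}+O(1).$$

For $\ell=1$ this is $\lceil\log_2(T+1)\rceil$. For $\ell=4$ we have $A(5)=365$, which is the example of the introduction. Since $A(3)=\ell^2+6\ell+1$, windows of $\lceil\sqrt T\rceil$ periods suffice for ratio 3.

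#### 3.3.2 Overlapping windows

Consider any schedule with window length $\ell$. We construct nested intervals, starting with $J_1=[1,T]$.

Given $J_j$, let $k_j$ be the largest value of $\kappa$ on it. In iteration $k_j$, all but at most $\ell$ of its periods are already fixed. It therefore contains an interval $J_{j+1}$ that is fixed before iteration $k_j$ and satisfies $|J_{j+1}|+1\ge(|J_j|+1)/(\ell+1)$. We obtain at least $m=\lceil\log_{\ell+1}(T+1)\rceil$ nonempty intervals.

Give each interval an item with penalty $p<1$, all in one family with setup cost 1. Then $C^*\le1$. In any iteration, at most one interval has no relaxed period and is not yet entirely fixed. As in Section 3.2, no setup is ever made, and $C^{RF}\ge pm$.

Finally, $A(r)\ge(\ell+1)A(r-2)$ implies $\rho^*\le2m-1$. So overlap gains less than a factor 2 over the best order.

**Proposition 4** *For the aggregate formulation with $M$ large, every schedule with window length $\ell$, with or without overlap, has worst case ratio at least $\lceil\log_{\ell+1}(T+1)\rceil>\rho^*/2$.*

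#### 3.3.3 Single-level problems and tight $M$

Now let the problem be single-level, with any $M_{gt}\ge Q_{gt}$. Serving node $v$ from a relaxed period $t\le u(v)$ costs $c_v(t)+\pi_{vt}$, where $\pi_{vt}=q_v\sum_{g\ni i(v)}f_g/M_{gt}$. For all $s,t\ge1$,
$$\sum_{v:\ \sigma^*_v=s,\ u(v)\ge t}\pi_{vt}\le\sum_gf_gy^*_{gs}. \tag{3}$$

Let $\alpha_v(k)$ be the cheapest way to serve $v$ from a period that is relaxed in iteration $k$, or $\infty$ if there is none. It is nondecreasing in $k$. Let $\beta_v(k)$ be the cheapest way to serve $v$ from a period with $\kappa=k$ under $\bar y^k$.

Write $\Delta_v(k)$ for the increase in the cost of $v$ from the solution of $(P_{k-1})$ to the best solution of $(P_k)$ with setups $\bar y^k$. Let $\Delta_v(0)$ be the cost of $v$ in the linear relaxation. Then
$$C^{RF}\le\sum_kS_k+\sum_v\sum_{k\ge0}\Delta_v(k).$$
All options in the old integer periods are retained. Hence $\Delta_v(k)\le\big(\min\{\alpha_v(k),\beta_v(k)\}-\alpha_v(k-1)\big)^+$, which we read as zero if $\alpha_v(k-1)=\infty$.

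Fix $v$, and put $s=\sigma_v^*$ and $u=u(v)$. If $s=0$, then $\Delta_v(k)$ is at most the increase of $\min\{c_v(0),\alpha_v(k)\}$, so $\sum_k\Delta_v(k)\le c_v(0)$.

If $s\ge1$, let $t^*$ be the first period that maximizes $\kappa$ on $[s,u]$, and put $k^*=\kappa(t^*)$. Period $t^*$ is visible from $s$, so $\beta_v(k^*)\le c_v(s)$. Telescoping gives
$$\sum_{k\le k^*}\Delta_v(k)\le\max\{\alpha_v(k^*-1),c_v(s)\}\le c_v(s)+\pi_{vt^*}.$$

Group the iterations $k>k^*$ according to $t=r_{k-1}(u)$. If $t=0$, they contribute nothing. Otherwise $t<s$ and $t$ is visible from $s$. Throughout the group, $\alpha_v(k-1)$ lies between $c_v(t)$ and $c_v(t)+\pi_{vt}$. In its last iteration $k=\kappa(t)$ we have $\beta_v(k)\le c_v(t)$, so $\Delta_v(k)\le0$. The group therefore contributes at most $\pi_{vt}$.

In total, $v$ contributes at most $c_v(s)$ plus one term $\pi_{vt}$ for each $t\le u$ visible from $s$. By (1) and (3), $C^{RF}\le H^*+2\rho S^*$.

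For a lower bound without overlap, add to the instance of Section 3.2 an item with a huge demand in period $T$ and a prohibitive holding cost. If $s=T>1$, use $s=T-1$ instead, which loses at most one visible period. The new demand makes every $M_{gt}$ huge, so the heuristic sets up only in period $T$. It pays at least $1+p(\rho-1)$, while $C^*\le2$.

**Proposition 5** *For single-level problems and any $M_{gt}\ge Q_{gt}$, including the tight choice, every schedule has worst case ratio at most $2\rho$. Without overlap, the ratio is at least $\rho/2$.*

## 4 Analyzing Relax and Fix heuristics for the multi-commodity formulation

### 4.1 Preliminaries

Let $w_{vs}\ge0$ be the fraction of node $v$ produced in period $s\in[0,u(v)]$, and put $X_v(t)=\sum_{s\le t}w_{vs}$. The multi-commodity formulation minimizes
$$\sum_{g,t}f_gy_{gt}+\sum_{v,s}c_v(s)w_{vs}$$
subject to
$$X_v(u(v))=1,\qquad X_v(t)\ge X_{\mathrm{parent}(v)}(t),\qquad w_{vs}\le y_{gs}\quad(s\ge1,\ g\ni i(v)).$$
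We write $C^{LP}$ for the value of its linear relaxation.

For single-level problems this is the facility location formulation. It is as strong as giving each item a setup variable, bounded by those of its families, and adding all $(l,S)$ inequalities (Barany et al., 1984; Pochet and Wolsey, 2006).

Our lower bounds use interval items and nested families $g_1\subset\dots\subset g_D$. We write $y_{jt}$ for the setup variable of $g_j$. An item has *type* $j$ if it belongs to exactly $g_j,\dots,g_D$. Two observations apply to every optimal solution of a subproblem.

First, $y_{1t}\le\dots\le y_{Dt}$ in each unfixed period. Otherwise we could lower $y_{jt}$ to $\min_{i\ge j}y_{it}$. An item of type $j$ thus pays its penalty times $\big(1-\sum_{t\in J}y_{jt}\big)^+$. We call this sum the *mass* of $g_j$ on $J$.

Second, call an item *mandatory* if its penalty exceeds $\bar f$. If its interval contains a relaxed period, then the interval has mass at least 1. Indeed, any deficit is cheaper to repair by raising all setup variables in that period.

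A *chain* is a strictly monotone sequence of periods $t_1,t_2,\dots$ such that $J_j=\langle t_1,t_j\rangle$ is entirely fixed before iteration $\kappa(t_{j+1})$, for each $j$ but the last. Without overlap, the periods visible from $s$ on one side form a chain, so some chain has length at least $(\rho+1)/2$. In a forward schedule with window length $\ell$, the periods $t_j=(j-1)\ell+1$ form a chain of length $\lceil T/\ell\rceil$.

Given a chain $t_1,\dots,t_m$, we use *waiting items* of type $D$ with intervals $J_1,\dots,J_{m-1}$ and penalty $p$.

**Property 6** *Suppose that $t_m$ is relaxed in iteration $k$ and that all fixed variables are zero. Let $\hat t$ be the first relaxed element of the chain. With $y_{D\hat t}=1$, the waiting items cost at most $p$ more than in any other solution of $(P_k)$.*

**Proof** Let $\hat t=t_j$. The intervals $J_i$ with $i\ge j$ contain $\hat t$. Those with $i\le j-2$ were fixed before iteration $\kappa(t_{j-1})\le k$, so their penalties are paid in every solution. Only $J_{j-1}$ remains. □

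We will make every integer setup cost more than $p$ relative to a fractional plan. The heuristic then postpones the setup along the whole chain.

### 4.2 The standard heuristic

Take a chain $t_1,\dots,t_m,\tau_1,\dots,\tau_4$ and two families $g_1\subset g_2$, each with setup cost 1. This is a joint replenishment problem with a minor setup $z_t=y_{1t}$ and a major setup $y_t=y_{2t}$. There are $m-1$ waiting items with $p<\frac12$. There are also seven mandatory items with penalty 3:

- of type 2, on $J_m$, $\langle\tau_1,\tau_2\rangle$, $\langle\tau_2,\tau_3\rangle$ and $\{\tau_4\}$;
- of type 1, on $\langle t_1,\tau_1\rangle$, $\langle\tau_1,\tau_3\rangle$ and $\langle\tau_3,\tau_4\rangle$.

Major setups in $t_1,\tau_1,\tau_3,\tau_4$ and minor setups in $\tau_1,\tau_3$ serve all items. Hence $C^*\le6$.

Consider an iteration $k<\kappa(t_m)$ in which all fixed variables are zero. The following fractional plan uses only relaxed periods, serves all mandatory items, and has setup cost $5\frac12$.

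| period | $\hat t$ | $\tau_1$ | $\tau_2$ | $\tau_3$ | $\tau_4$ |
|---|---|---|---|---|---|
| $y$ | $1$ | $1/2$ | $1/2$ | $1/2$ | $1$ |
| $z$ | $1/2$ | $1/2$ | $0$ | $1/2$ | $1/2$ |

Suppose that an optimal solution of $(P_k)$ has a setup in an integer period $t$. Then $y_t=1$, and $t$ is none of the $\tau_i$. The disjoint intervals $\langle t_1,\tau_1\rangle$ and $\langle\tau_3,\tau_4\rangle$ give $\sum z\ge2$. We distinguish three cases.

1. Suppose $t\notin J_m$. One of $\langle\tau_1,\tau_2\rangle$ and $\langle\tau_2,\tau_3\rangle$ avoids $t$. This interval, $J_m$, $\{t\}$ and $\{\tau_4\}$ are disjoint, so $\sum y\ge4$.
2. Suppose $t\in J_m$ and $z_t=0$. The disjoint sets $\{t\}$, $\langle t_1,\tau_1\rangle\setminus\{t\}$, $\langle\tau_2,\tau_3\rangle$ and $\{\tau_4\}$ give $\sum y\ge4$.
3. Suppose $t\in J_m$ and $z_t=1$. The sets $\{t\}$, $\langle\tau_1,\tau_3\rangle$ and $\{\tau_4\}$ give $\sum z\ge2+z_{\tau_4}$. The sets $\{t\}$, $\langle\tau_1,\tau_2\rangle$, $\langle\tau_3,\tau_4\rangle\setminus\{\tau_4\}$ and $\{\tau_4\}$ give $\sum y\ge4-z_{\tau_4}$.

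In each case the setup cost is at least $6>5\frac12+p$. By Property 6, this contradicts optimality.

By induction, $J_{m-1}$ is fixed without any setup, and all waiting items pay their penalty. The mandatory items force a further cost of at least 5, since they include three disjoint intervals of type 2 and two of type 1. Letting $p\to\frac12$ gives a ratio of at least $(m+9)/12$.

The chain has length $m+4$. For chains shorter than five, the bound below is trivial.

**Theorem 7** *For the multi-commodity formulation, a schedule with a chain of length $m'$ has worst case ratio at least $(m'+5)/12$, even for single-level problems with two nested families. The ratio is thus at least $\rho/24$ for every schedule without overlap, and at least $T/(12\ell)$ for every forward schedule with window length $\ell$.*

### 4.3 Weights above the number of levels

From now on the schedule is forward. Let $b_k=\max W_k$ and $b_0=0$. Split the objective as $C_{\le b}+C_{>b}$. The first part consists of the setups in periods up to $b$ and the holding costs of the nodes due by $b$. The *heuristic with weight $\lambda\ge1$* minimizes
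$$C_{\le b_k}+\lambda\,C_{>b_k}$$
in iteration $k$. Nothing else changes, and the last iteration minimizes the true cost.

We say that the problem has *$D$ levels* if the families can be given levels $L(g)\in[1,D]$ such that:

- **(L1)** If two families share an item, one contains the other, and the larger one has the higher level.
- **(L2)** If $i$ is a direct or indirect component of $j$, every family containing $i$ has a lower level than every family containing $j$.

With individual setups only, we can take $D$ to be the largest number of items on a path in the bill of materials. The joint replenishment and one-warehouse multi-retailer problems have two levels.

The next property makes one period integer. It moves the unused setup fractions to the following period.

**Property 8** *Let the problem have $D$ levels, and let $\lambda>D$. Let $(y,w)$ be a solution of the linear relaxation whose setups are integer before period $t$. Then there is a solution $(y',w')$ with the same setups before $t$ and integer setups in $t$, such that:*

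*(i) for each $g$, $\;y'_{gt}+\lambda\sum_{s>t}y'_{gs}\le\lambda\sum_{s\ge t}y_{gs}$;*

*(ii) the holding cost of each node due in $t$ grows by a factor of at most $\lambda/(\lambda-D)$;*

*(iii) the holding cost of no other node increases.*

**Proof** Call a family $g$ *weak* if $y_{gt}<L(g)/\lambda$. Call a node *blocked* if its item belongs to a weak family. Set $y'_{gt}=1$ if no family $g'\supseteq g$ is weak, and $y'_{gt}=0$ otherwise. The item of every unblocked node is then available in $t$. If $t<T$, also set
$$y'_{g,t+1}=\min\{1,\ y_{g,t+1}+y_{gt}-y'_{gt}/\lambda\}.$$
Leave the other setups unchanged. Since $y_{gt}\ge y'_{gt}/\lambda$, this is nonnegative and (i) holds. Nodes due before $t$ are left unchanged.

*Nodes due in $t$.* Put $\theta=1-D/\lambda$. Produce $v$ entirely in the first period $\sigma_v$ with $X_v(\sigma_v)\ge\theta$. A child is then no later than its parent.

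If $1\le\sigma_v<t$, then $w_{v\sigma_v}>0$, so the required integer setups equal 1. If $\sigma_v=t$, then $w_{vt}>D/\lambda$, so $v$ is not blocked. The old cost of $v$ is at least $\theta\, c_v(\sigma_v)$, which proves (ii).

*Nodes due after $t$.* Let $B(v)$ be the set of blocked nodes among $v$ and its descendants. Change only the value of $X_v$ at $t$, to
$$X'_v(t)=\min\Big\{X_v(t),\ \min_{x\in B(v)}X_x(t-1)\Big\}.$$
This is at least $X_v(t-1)$, and at most the corresponding value for any child. The change moves a fraction $m_v\le w_{vt}$ from period $t$ to period $t+1$, so (iii) holds. Blocked nodes are no longer produced in $t$.

It remains to check that $m_v\le y_{gt}-y'_{gt}/\lambda$ for each $g\ni i(v)$. This is clear if $y'_{gt}=0$ or $m_v=0$. Otherwise there are a node $x\in B(v)$ and a weak family $g'\ni i(x)$ with
$$m_v=X_v(t)-X_x(t-1)\le w_{xt}\le y_{g't}<L(g')/\lambda .$$
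If $x\ne v$, then $L(g')<L(g)$ by (L2). If $x=v$, then $g'\not\supseteq g$ because $y'_{gt}=1$, so $L(g')<L(g)$ by (L1). Since $g$ is not weak,
$$m_v\le(L(g)-1)/\lambda\le y_{gt}-1/\lambda. \qquad\square$$

Let $V_k$ be the optimal value in iteration $k$. Iteration 0 is the linear relaxation, so $V_0=\lambda C^{LP}$, while $V_n=C^{RF}$. Let $G_k$ be the holding cost of the nodes due in $[b_{k-1}+1,b_k]$ in solution $k-1$.

Apply Property 8 to solution $k-1$, successively for $t=b_{k-1}+1,\dots,b_k$. The result is feasible in iteration $k$, and therefore
$$V_k\le V_{k-1}+\Big(\frac{\lambda}{\lambda-D}-\lambda\Big)^+G_k. \tag{4}$$
If $\lambda\ge D+1$, the last term vanishes and $C^{RF}\le\lambda C^{LP}$.

Now let $D<\lambda<D+1$, and assume that there is no overlap. Let $E_k$ be the value of $C_{>b_k}$ in solution $k$, so that $E_0=C^{LP}$. We claim that $E_k\le E_{k-1}-G_k$. This is clear if $b_k=T$.

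Otherwise, take the nodes due after $b_k$ in solution $k-1$. Move their production in $[b_{k-1}+1,b_k]$ to period $b_k+1$. Add the setup fractions of those periods to the ones of $b_k+1$, capped at 1. These nodes now use only periods that were already fixed and periods after $b_k$.

We can therefore combine them, and the setups after $b_k$, with the part of solution $k$ that makes up $C_{\le b_k}$. The combination is feasible in iteration $k$ and has $C_{>b_k}\le E_{k-1}-G_k$. The claim follows from the optimality of solution $k$.

Thus $\sum_kG_k\le C^{LP}$, and summing (4) gives the remaining bound.

**Theorem 9** *Consider the multi-commodity formulation of a problem with $D$ levels and any forward schedule. If $\lambda\ge D+1$, the heuristic with weight $\lambda$ satisfies $C^{RF}\le\lambda\,C^{LP}$. If $D<\lambda<D+1$ and there is no overlap, it satisfies $C^{RF}\le\frac{\lambda}{\lambda-D}\,C^{LP}$.*

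For joint replenishment, weight 3 thus gives ratio at most 3 with windows of one period. By Theorem 7, weight 1 gives ratio at least $T/12$ on the same formulation and schedule.

### 4.4 Weights below the number of levels

Let $1\le\lambda<D$, and put $\omega=1/\lambda$ and $\gamma=\omega-1/D\in(0,1)$. We divide the objective by $\lambda$, so that integer periods have weight $\omega$ and relaxed periods have weight 1. The two observations of Section 4.1 and Property 6 remain valid in the iterations considered below, where all mandatory items are due in relaxed periods.

**The instance.** Take nested families $g_1\subset\dots\subset g_D$ with setup costs
$$f_D=1,\qquad f_j=1+\frac2\gamma\sum_{i>j}f_i\quad(j<D). \tag{5}$$

Let $R$ be a large multiple of $D$ that depends only on $\lambda$ and $D$. Number the last $(R+1)(D+1)$ periods as *positions* $1,2,\dots$, and divide them into blocks $0,\dots,R$ of $D+1$ positions each. Blocks $1,\dots,R$ form the *tail*. All earlier periods form the *head*. The mandatory items are:

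- **(a)** for each $j$, an item of type $j$ on the interval from period 1 to position $D+1-j$;
- **(b)** an item of type 1 on each interval of $D+1$ consecutive positions that starts at position 2 or later;
- **(c)** an item of type $D$ on each interval of $D$ consecutive positions in the tail.

Let $t_1,\dots,t_m$ be the periods $(j-1)\ell+1$ up to position 1. Add their waiting items, with $p=\gamma/3$. Setting up all families in period 1 and in all positions shows that $C^*\le\bar f\,(1+(R+1)(D+1))$.

**A fractional plan.** Consider an iteration $k<\kappa(t_m)$ in which all fixed variables are zero. All positions are relaxed. Define a *reference plan* as follows:

- $y_{j\hat t}=j/D$ for each $j$;
- all families have value $1/D$ in each position from 2 on that is not a multiple of $D+1$;
- $g_D$ also has value $1/D$ in the remaining positions of the tail.

This plan serves all mandatory items. In the head, $g_j$ has mass $1+(j-1)/D<2$. In the tail, it has mass $R$ if $j<D$ and $R(D+1)/D$ if $j=D$.

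Take an optimal solution of the subproblem. Let $\delta_j$ be its weighted mass of $g_j$ minus that of the reference plan. By Property 6,
$$\sum_jf_j\delta_j\le\gamma/3. \tag{6}$$

The tail can be tiled by intervals (b), and also by intervals (c). So every family has at least its reference mass in the tail. By (6), it has at most $K=2\bar f+1$ more.

**The tail forces the smallest family to be spread out.** Write $z=y_1$ and $y=y_D$, indexed by position. The *excess* of an interval (b) is its $z$-mass minus 1, and that of an interval (c) is its $y$-mass minus 1. All excesses are nonnegative.

A position lies in at most $D+1$ intervals (b) and at most $D$ intervals (c). The excesses of the intervals inside the tail therefore sum to at most $K'=(2D+1)K+2D$. Divide the tail into $R/D$ runs of $D$ blocks. Inside one of these runs, every excess is at most $\varepsilon=K'D/R$.

Subtracting consecutive intervals gives $z_t\le z_{t+D+1}+\varepsilon$ and $y_{t+D}\le y_t+\varepsilon$ within this run. For $t$ in its first block and $0\le i<D$, it follows that
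$$z_t\le z_{t+i(D+1)}+i\varepsilon\le y_{t+i+iD}+i\varepsilon\le y_{t+i}+2i\varepsilon .$$
Averaging over $i$ gives $z_t\le1/D+2D\varepsilon$ throughout that block, say block $r$.

Let $x\in[1,D]$. Positions $x+1,\dots,r(D+1)+x$ are tiled by $r$ intervals (b). The rest of block $r$ has $z$-mass at least $1-x(1/D+2D\varepsilon)$. Each later block has $z$-mass at least 1. With $\eta=2D^2\varepsilon$, we obtain
$$\sum_{t>x}z_t\ge R+1-x/D-\eta. \tag{7}$$
We choose $R$ so large that $\eta\bar f\le\gamma/2$.

**No integer setup is made.** Suppose otherwise, and let $j_0$ be the smallest index of a family that is set up in an integer period. Then $g_{j_0},\dots,g_D$ are all set up in that period.

If $j_0=1$, then (7) with $x=1$ gives $\delta_1\ge\omega-1/D-\eta=\gamma-\eta$. The other families have $\delta_j\ge-2$. By (5),
$$\sum_jf_j\delta_j\ge\gamma f_1-2\sum_{j\ge2}f_j-\eta\bar f\ge\gamma/2 .$$

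If $j_0\ge2$, all the mass of $g_1$ lies in relaxed periods and totals $R+1+\delta_1$. By (a), its mass up to position $D$ is at least 1, so $\delta_1\ge0$. By (7), its mass up to position $x$ is at most $x/D+\delta_1+\eta$. Hence
$$\sum_{t=x+1}^Dz_t\ge1-x/D-\delta_1-\eta. \tag{8}$$

For $j\ge2$, put $i=\min\{j,j_0-1\}$ and $x=D+1-i$. Item (a) of type $i$ is served by relaxed periods alone. So $g_j$ has relaxed mass at least 1 up to position $x$. Adding (8), its relaxed mass in the head is at least $1+(i-1)/D-\delta_1-\eta$. If $j\ge j_0$, it also has weighted integer mass at least $\omega$. Therefore
$$\delta_j+\delta_1+\eta\ \ge\ \begin{cases}0&\text{if } 2\le j<j_0,\\ \gamma&\text{if } j=j_0,\\ -1&\text{if } j>j_0.\end{cases}$$
Using (5) again,
$$\sum_jf_j\delta_j\ge\delta_1\Big(f_1-\sum_{j\ge2}f_j\Big)+\gamma f_{j_0}-\sum_{j>j_0}f_j-\eta\bar f\ge\gamma/2 .$$

Both cases contradict (6). By induction, $J_{m-1}$ is fixed without any setup, and $C^{RF}\ge(m-1)\gamma/3$. Here $m\ge T/\ell-O(1)$ and $C^*=O(1)$, with constants that depend only on $\lambda$ and $D$. Since every ratio is at least 1, short horizons are covered by reducing the constant below.

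**Theorem 10** *Let $D\ge2$ and $1\le\lambda<D$. There is a constant $c=c(\lambda,D)>0$ such that, for the multi-commodity formulation of problems with $D$ levels, the heuristic with weight $\lambda$ has worst case ratio at least $c\,T/\ell$ on every forward schedule with window length $\ell$. This holds even for $D$ nested families and no bill of materials.*

## 5 Conclusion and future research

For the problems studied here, the poor worst case behavior of Relax and Fix comes from repeated postponement. A decision looks cheaper in a relaxed period, and the heuristic pays a little in each iteration to keep it there. Overlap and the multi-commodity formulation both leave the forward heuristic with a ratio of order at least $T/\ell$. Two changes help without enlarging the subproblems. A nested order limits the number of postponements, and gives a logarithmic ratio on the aggregate formulation with a large big $M$. A weight above the number of levels gives a constant ratio on the multi-commodity formulation in forward order.

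Time-invariant setup costs are essential for Theorem 2. Take $s\in F_1$ and $t\notin W_1$, and one item on $\langle s,t\rangle$ with a huge penalty. If period $s$ has the only cheap setup, the heuristic with $M$ large discards it in the first iteration.

Our results do not cover production capacities, which are the most important case left open. We also leave open the critical weight $\lambda=D$ and the ratio for multi-level problems with a tight big $M$. Finally, the analysis concerns only the worst case. How nested orders and weights perform on industrial instances remains to be tested.

## References

Absi, N. and W. van den Heuvel (2019). Worst case analysis of Relax and Fix heuristics for lot-sizing problems. *European Journal of Operational Research 279*(2), 449–458.

Akartunalı, K. and A. J. Miller (2009). A heuristic approach for big bucket multi-level production planning problems. *European Journal of Operational Research 193*(2), 396–411.

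Araujo, K. A. G., E. G. Birgin, M. S. Kawamura, and D. P. Ronconi (2021). Relax-and-fix heuristics applied to a real-world lot-sizing and scheduling problem in the personal care consumer goods industry. arXiv:2107.10738.

Arkin, E., D. Joneja, and R. Roundy (1989). Computational complexity of uncapacitated multi-echelon production planning problems. *Operations Research Letters 8*(2), 61–66.

Barany, I., T. J. Van Roy, and L. A. Wolsey (1984). Uncapacitated lot-sizing: The convex hull of solutions. *Mathematical Programming Study 22*, 32–43.

Belvaux, G. and L. A. Wolsey (2000). bc-prod: A specialized branch-and-cut system for lot-sizing problems. *Management Science 46*(5), 724–738.

Bienkowski, M., J. Byrka, M. Chrobak, N. Dobbs, T. Nowicki, M. Sviridenko, G. Świrszcz, and N. E. Young (2015). Approximation algorithms for the joint replenishment problem with deadlines. *Journal of Scheduling 18*(6), 545–560.

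Bienkowski, M., J. Byrka, M. Chrobak, Ł. Jeż, D. Nogneng, and J. Sgall (2014). Better approximation bounds for the joint replenishment problem. In *Proceedings of SODA*, pp. 42–54.

Bosman, T. and N. Olver (2020). Improved approximation algorithms for inventory problems. In *Proceedings of IPCO*. arXiv:1912.00101.

Chrobak, M., C. Kenyon, and N. E. Young (2006). The reverse greedy algorithm for the metric k-median problem. *Information Processing Letters 97*(2), 68–72.

Federgruen, A., J. Meissner, and M. Tzur (2007). Progressive interval heuristics for multi-item capacitated lot-sizing problems. *Operations Research 55*(3), 490–502.

Federgruen, A. and M. Tzur (1999). Time-partitioning heuristics: Application to one warehouse, multiitem, multiretailer lot-sizing problems. *Naval Research Logistics 46*(5), 463–486.

George, A. (1973). Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis 10*(2), 345–363.

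Limon, D., T. Alamo, F. Salas, and E. F. Camacho (2006). On the stability of constrained MPC without terminal constraint. *IEEE Transactions on Automatic Control 51*(5), 832–836.

Lin, J.-H. and J. S. Vitter (1992). ε-approximations with minimum packing constraint violation. In *Proceedings of STOC*, pp. 771–782.

Nagarajan, V. and C. Shi (2016). Approximation algorithms for inventory problems with submodular or routing costs. *Mathematical Programming 160*, 225–244.

Pochet, Y. and L. A. Wolsey (2006). *Production Planning by Mixed Integer Programming*. Springer.

Pohl, I. (1970). Heuristic search viewed as path finding in a graph. *Artificial Intelligence 1*, 193–204.

Stadtler, H. (2003). Multilevel lot sizing with setup times and multiple constrained resources: Internally rolling schedules with lot-sizing windows. *Operations Research 51*(3), 487–502.

Stauffer, G. (2018). Approximation algorithms for k-echelon extensions of the one warehouse multi-retailer problem. *Mathematical Methods of Operations Research 88*, 445–473.

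Veinott, A. F., Jr. (1969). Minimum concave-cost solution of Leontief substitution models of multi-facility inventory systems. *Operations Research 17*(2), 262–291.
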